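# Regret of Q-Learning with Asymmetric Learning Rates: Tight Analysis and Adaptive Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Q-learning, also called hysteretic or positively biased Q-learning, uses a larger learning rate after a positive temporal-difference error than after a negative one. We determine how well this rule explores when it starts from the largest feasible values, acts greedily, and uses neither bonuses nor randomization. For an episodic Markov decision process with $S$ states, $A$ actions and horizon $H$, we show that two deterministic learning rate schedules achieve regret of order

$$\sqrt{H^5SAK}$$

over $K$ episodes, up to a logarithmic factor. When $S$ and $K$ are large, we prove a matching lower bound for every pair of schedules whose smaller rate and whose ratio are non-increasing. We then break this barrier by dividing the asymmetry by a running average of the positive errors. The resulting rule has regret $\widetilde O(\sqrt{H^4SAK})$ for every $K$, with no burn-in term. This improves by a factor $\sqrt H$ on the best known guarantee for exploration through learning rates, and is within $\sqrt H$ of the minimax rate.

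## 1 Introduction

Q-learning (Watkins and Dayan, 1992) moves an estimate toward each observed target by a fraction called the learning rate. A learner that acts greedily on these estimates faces a one-sided risk. An overestimated action is tried again and corrected, whereas an underestimated action may never be tried again. Provably efficient versions of Q-learning guard against this by adding a confidence bonus (Jin et al., 2018) or by maximizing over a randomized ensemble (Tiapkin et al., 2023).

An older and simpler device is to learn faster from good news than from bad news. It appears as risk-sensitive Q-learning (Mihatsch and Neuneier, 2002) and as hysteretic Q-learning (Matignon et al., 2007). It is also a standard model of human learning (Lefebvre et al., 2017), and has been found to raise rewards in some bandit tasks (Cazé and van der Meer, 2013). To our knowledge, no regret bound is known for it. This paper addresses the following question.

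> *Can two unequal learning rates replace the exploration bonus in Q-learning, and at what cost in regret?*

There are two reasons for doubt. Unequal rates estimate an expectile in place of a mean, so they favor noisy actions whether or not those actions are good. They also supply little optimism when positive surprises are rare, which is when a greedy learner most needs it.

| Algorithm | Exploration mechanism | Regret | Memory |
|---|---|---|---|
| UCB-H (Jin et al., 2018) | bonus | $\sqrt{H^5SAK}$ | $SAH$ |
| UCB-B (Jin et al., 2018) | bonus | $\sqrt{H^4SAK}+\sqrt{H^9S^3A^3}$ | $SAH$ |
| Li et al. (2021) | bonus, with variance reduction | $\sqrt{H^3SAK}+H^6SA$ | $SAH$ |
| Ménard et al. (2021) | bonus, with momentum | $\sqrt{H^3SAK}+H^4SA$ | $S^2AH$ |
| Tiapkin et al. (2023); Wang et al. (2025) | ensemble with random rates | $\sqrt{H^5SAK}$ | $SAH$ |
| **This work (Theorems 1 and 2)** | two deterministic rates | $\sqrt{H^5SAK}$, tight | $SAH$ |
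| **This work (Theorem 3)** | two rates, adaptive ratio | $\sqrt{H^4SAK}$ | $SAH$ |

*Table 1: Regret of Q-learning variants over $K$ episodes. Logarithmic factors are omitted.*

### 1.1 Main contributions

We first show that asymmetry suffices. If the ratio of the two rates decreases from about 2 to 1 at a suitable speed, greedy Q-learning has regret $\widetilde O(\sqrt{H^5SAK})$. The algorithm stores one Q-table and its visit counts. Every update is a convex combination of the old estimate and the observed target.

We next show that this is the exact cost of the method, up to logarithmic factors. No pair of monotone schedules improves the dependence on $H$, $S$, $A$ or $K$, even when tuned to all four. The lower bound combines the two difficulties above: too little asymmetry causes good actions to be abandoned, and too much causes noisy ones to be overplayed.

Finally, one extra number per table entry resolves this conflict. Scaling the asymmetry by the recent size of positive errors gives regret $\widetilde O(\sqrt{H^4SAK})$ for all $K\ge1$.

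**Comparisons with past results.** The best previous bound for exploration through learning rates is $\widetilde O(\sqrt{H^5SAK})$ (Tiapkin et al., 2023; Wang et al., 2025). Our first result matches it without randomization or ensembles, and our last improves it by $\sqrt H$. The last bound is also smaller than every bound known to us for algorithms with $O(SAH)$ memory, including those with bonuses, when

$$H^2SA\ll K\ll \min\{H^8SA,\ H^5S^2A^2\}.$$

It does not reach the minimax rate $\sqrt{H^3SAK}$, which variance-reduced bonus methods attain for larger $K$.

### 1.2 Paper organization and notation

Section 2 sets up the problem. Section 3 treats deterministic schedules, and Section 4 the adaptive extension. Section 5 discusses related work. Sections 6 and 7 prove the upper and lower bounds from lemmas established in the appendix, and Section 8 lists open questions.

We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. Logarithms are natural. The symbols $c,C,C_0$ denote positive universal constants, and $\widetilde O(\cdot)$ hides logarithmic factors.

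## 2 Models and background

An episodic Markov decision process (MDP) has at most $S$ states and steps $h=1,\dots,H$. At step $h$, each state $s$ has a nonempty set of at most $A$ actions. Action $a$ yields a reward $r_h(s,a)\in[0,1]$ and a next state drawn from an unknown distribution $P_h(\cdot\mid s,a)$.

**Value functions.** Let $V_h^\pi(s)$ be the expected reward collected by policy $\pi$ from state $s$ at step $h$ onward. Let $\pi^\star$ be a deterministic optimal policy, with value functions $V_h^\star$ and $Q_h^\star$. All value functions vanish at step $H+1$. With $\mathsf{gap}_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)\in[0,H]$, telescoping the Bellman equation gives

$$V_1^\star(s)-V_1^\pi(s)=\mathbb E^\pi\Big[\sum_{h=1}^H\mathsf{gap}_h(s_h,a_h)\,\Big|\,s_1=s\Big].\tag{1}$$

**Goal.** As in Jin et al. (2018), the environment chooses the initial state $s_1^k$ of episode $k$, possibly depending on the past. The learner follows a policy $\pi_k$ and generates a trajectory $(s_h^k,a_h^k)_{h\le H}$. We measure

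$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

## 3 Q-learning with asymmetric learning rates

### 3.1 Algorithm

The algorithm takes downward rates $\alpha_n$ and upward rates $\beta_n$ with $0<\alpha_n\le\beta_n\le1$. We write $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$.

> **Algorithm 1: Asymmetric Q-learning**
>
> Initialize $Q_h(s,a)=H-h+1$. In each episode, for $h=1,\dots,H$:
>
> 1. At the current state $s$, take an action $a$ maximizing $Q_h(s,\cdot)$, with ties broken by a fixed rule. Observe the next state $s'$.
> 2. Let $n$ be the number of visits to $(h,s,a)$, including this one. Compute the temporal-difference (TD) error $\psi=r_h(s,a)+V_{h+1}(s')-Q_h(s,a)$.
> 3. Add $\beta_n\psi$ to $Q_h(s,a)$ if $\psi>0$, and add $\alpha_n\psi$ otherwise.

### 3.2 Theoretical guarantees for asymmetric Q-learning

For a failure probability $\delta\in(0,1)$, put $L=\log(8SAHK^2/\delta)$.

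**Theorem 1 (deterministic schedules).** *Run Algorithm 1 with*

$$\alpha_n=\frac{H+1}{n+n_0},\qquad \beta_n=\alpha_n\Big(1+\frac{n_0}{n+n_0}\Big),\qquad n_0=4H+\sqrt{\frac{HK}{SA}}.\tag{2}$$

*For every MDP and every $K\ge1$, with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le CL\sqrt{H^5SAK}.$$

**Choice of the ratio.** The following calculation explains (2). Write $\beta_n=(1+c_n)\alpha_n$, let $x$ be the centered noise in a target, and put $M=\mathbb E x_+$. Asymmetry lifts the estimate by about $c_nM$. Since $\mathbb Ex^2\le2HM$, noise lowers it by at most about

$$\sqrt{2\alpha_nHM}\le c_nM+\frac{H\alpha_n}{2c_n}.$$

When $c_n$ is proportional to $\alpha_n$, the uncompensated term is the same at every visit count and for every noise distribution. The estimates need not be optimistic, but their shortfall stays uniformly small.

**Prior knowledge.** The schedules depend on $K$ through $n_0$. They do not depend on $\delta$.

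### 3.3 A matching lower bound

Call a pair of deterministic schedules *annealed* if both $\alpha_n$ and $\beta_n/\alpha_n$ are non-increasing. This class contains (2), as well as constant, polynomial and rescaled linear rates with a fixed or decaying ratio.

**Theorem 2 (lower bound).** *Suppose that*

$$A\ge2,\qquad S\ge H\ge C_0\log^3K,\qquad K\ge(SAH)^{30}.$$

*For every annealed pair, possibly depending on $(S,A,H,K)$, there are an MDP and a deterministic sequence of initial states on which Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{c\sqrt{H^5SAK}}{\log^4K}.$$

Theorem 1 with $\delta=1/K$ bounds the expected regret. In the regime of Theorem 2, the best annealed pair therefore has worst-case regret $\sqrt{H^5SAK}$ up to logarithmic factors. The condition $H\ge C_0\log^3K$ only excludes horizons that are themselves polylogarithmic in $K$. We have not optimized the exponent 30.

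**Remark 1.** The asymmetry in Theorem 1 is needed. Under the hypotheses of Theorem 2, its proof shows that every annealed pair with $\beta_n\equiv\alpha_n$ has expected regret above $(SAH)^3\sqrt K$ on some instance.

## 4 Extension: Q-learning with adaptive asymmetry

A deterministic schedule must protect actions whose positive surprises are rare. It then gives the same protection to actions with frequent large surprises, which need much less. The learner can distinguish these cases from its own TD errors.

### 4.1 Algorithm

We keep a running average $m_h(s,a)$ of the positive parts of the TD errors, initialized at zero.

> **Algorithm 2: Q-learning with adaptive asymmetry**
>
> Run Algorithm 1, using at the $n$-th visit to $(h,s,a)$ the rates
>
> $$\alpha_n=\frac{H+1}{n+n_0},\qquad \beta_n=\alpha_n\Big(1+\frac{n_0}{n+n_0}\cdot\frac1{1+m_h(s,a)}\Big).$$
>
> After updating $Q_h(s,a)$, set $m_h(s,a)\leftarrow(1-\alpha_n)m_h(s,a)+\alpha_n\psi_+$.

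### 4.2 Theoretical guarantees for adaptive asymmetry

**Theorem 3 (adaptive asymmetry).** *Run Algorithm 2 with $n_0=4H^2+H\sqrt{K/(SA)}$. For every MDP and every $K\ge1$, with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le CL\sqrt{H^4SAK}.$$

In particular, the average suboptimality is at most $\varepsilon$ after $\widetilde O(H^4SA/\varepsilon^2)$ episodes, for every $\varepsilon\in(0,H]$. The bound becomes nontrivial at about $H^2SA$ episodes, whereas the earlier bounds in Table 1 require at least $H^3SA$.

## 5 Related works

**Asymmetric learning rates.** Mihatsch and Neuneier (2002) prove asymptotic convergence to a risk-sensitive fixed point for a fixed ratio, assuming that every state-action pair is visited infinitely often. Matignon et al. (2007) use unequal rates to coordinate independent agents. The same update underlies expectile-based offline learning (Kostrikov et al., 2022) and distributional accounts of dopamine signals (Dabney et al., 2020). Letting a rate depend on the size of recent errors goes back at least to Pearce and Hall (1980). None of these works bounds exploration regret.

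**Exploration with bonuses.** The minimax regret is of order $\sqrt{H^3SAK}$ (Domingues et al., 2021), and a model-based method attains it without burn-in (Zhang et al., 2024). Variants of Q-learning attain it after a burn-in period (Zhang et al., 2020; Li et al., 2021; Ménard et al., 2021). Our downward rate is a shifted version of the rate of Jin et al. (2018), and Lemma 2 adapts their recursion across steps.

**Exploration without bonuses.** Even-Dar and Mansour (2001) show that sufficiently large initial values make greedy Q-learning converge to a near-optimal policy. Tiapkin et al. (2023) and Wang et al. (2025) randomize the learning rates of an ensemble. Singh et al. (2026) obtain regret of order nearly $T^{9/10}$ over $T$ steps of a discounted MDP through randomized action selection. Allowing a small uniform shortfall from optimism is an idea from the model-based analyses of Szita and Lőrincz (2008) and Lee and Oh (2025). The permanent abandonment of an unlucky action is known as the hot-stove effect (Denrell and March, 2001).

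**Finite-sample analysis of Q-learning.** We use the device of Li et al. (2020, Lemma 1): index the transitions from each state-action pair by visit number, so that they are independent, and bound weighted noise sums uniformly over the count. We also use a total-variance argument of the kind in Azar et al. (2013). Li et al. (2024) prove an algorithm-specific lower bound for symmetric Q-learning under a prescribed sampling scheme. Theorem 2 instead concerns the samples that a greedy learner chooses for itself.

## 6 Analysis of the upper bounds

We analyze both algorithms together. Put $\kappa=n_0/(H+1)$. Both choices of $n_0$ give

$$\alpha_n\le1/\kappa\le1/2,\qquad \beta_n\le2\alpha_n\le1.$$

Every update is therefore a convex combination, and $0\le Q_h\le H-h+1$ at all times. Let $Q_h^k,V_h^k$ denote the estimates at the start of episode $k$.

### 6.1 Dynamics of a single entry

For each $(h,s,a)$, draw in advance an i.i.d. sequence $s_1',s_2',\dots$ from $P_h(\cdot\mid s,a)$, and use $s_i'$ at the $i$-th visit. This construction does not change the law of the interaction.

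Fix one entry. Let $q_n$ be its value after $n$ visits, $y_n$ its $n$-th target, and $\psi_n=y_n-q_{n-1}$. Let $m_n$ be its running average after $n$ visits. The relative asymmetry $c_n=\beta_n/\alpha_n-1$ equals $\kappa\alpha_n$ under (2), and $\kappa\alpha_n/(1+m_{n-1})$ in Algorithm 2. In both cases,

$$q_n=(1-\alpha_n)q_{n-1}+\alpha_n\big(y_n+c_n(\psi_n)_+\big)=w_{n,0}q_0+\sum_{i=1}^nw_{n,i}\big(y_i+c_i(\psi_i)_+\big),\tag{3}$$

where $w_{n,0}=\prod_{j=1}^n(1-\alpha_j)$ and $w_{n,i}=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$. For each $n$, these weights sum to one. Iterating the identity

$$\frac{i+n_0}H=1+(1-\alpha_{i+1})\frac{i+1+n_0}H$$

and dropping the nonnegative remainder gives

$$\sum_{n\ge0}w_{n,0}\le\frac{n_0}H,\qquad\sum_{n\ge i}w_{n,i}\le1+\frac1H\quad(i\ge1).\tag{4}$$

### 6.2 Key lemmas

The main step is to show that the estimates never fall far below the optimal values.

**Lemma 1 (near-optimism).** *Let $\varepsilon=\min\{H,\,99H^2L/\kappa\}$. For either algorithm, with probability at least $1-\delta/2$,*

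$$V_h^k(s)\ge V_h^\star(s)-\varepsilon\qquad\text{for all }k\le K,\ h,\ s.\tag{5}$$

The next lemma charges the remaining regret to the extra terms in (3).

**Lemma 2 (regret decomposition).** *Suppose that $\sum_nc_n(\psi_n)_+\le\Gamma$ for every entry and every realization. Outside an event of probability $\delta/2$, property (5) implies*

$$\mathrm{Regret}(K)\le C\Big(K\varepsilon+SAH(n_0+\Gamma)+H^2\sqrt{SAKL}+H^2L\Big).$$

The two algorithms differ only in the size of $\Gamma$.

**Lemma 3 (total effect of the asymmetry).** *One may take $\Gamma=Hn_0L$ in Theorem 1 and $\Gamma=6n_0L$ in Theorem 3.*

### 6.3 Proof of Theorems 1 and 3

We have $\varepsilon\le198H^3L/n_0$. For Theorem 1, the lemmas give

$$\mathrm{Regret}(K)\le CL\Big(\frac{KH^3}{n_0}+SAH^2n_0+H^2\sqrt{SAK}\Big)\le CL\big(\sqrt{H^5SAK}+SAH^3\big).$$

If $K\ge SAH$, the first term dominates. Otherwise $\mathrm{Regret}(K)\le HK\le\sqrt{H^3SAK}$.

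For Theorem 3, they give

$$\mathrm{Regret}(K)\le CL\Big(\frac{KH^3}{n_0}+SAHn_0+H^2\sqrt{SAK}\Big)\le CL\big(\sqrt{H^4SAK}+SAH^3\big).$$

If $K\ge SAH^2$, the first term dominates. Otherwise $\mathrm{Regret}(K)\le HK\le\sqrt{H^4SAK}$. ∎

## 7 Analysis of the lower bound

Fix an annealed pair, and write $c_n=\beta_n/\alpha_n-1$. Set

$$\ell=\log K,\qquad U=SAH,\qquad D=\lfloor H/40\rfloor,\qquad\xi=K^{-10}.$$

The hypotheses give $C_0\ell^3\le H\le U\le K^{1/30}$. We take $C_0$ large, so $H$ and $K$ exceed any required constant. An *instance* is an MDP together with a deterministic sequence of initial states. Since $U^3\sqrt K\ge\sqrt{H^5SAK}$, we may assume that

$$\mathbb E[\mathrm{Regret}(K)]\le U^3\sqrt K\quad\text{on every instance.}\tag{6}$$

### 7.1 A long window of comparable rates

Call $j=H-h+1$ the *level* of step $h$, so that an entry at level $j$ starts at $j$. A *$\rho$-track* is a state with a single action, which yields reward $\rho$ and returns to the same state at every step. Its true value at level $j$ is $\rho j$. Define

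$$\varphi(n)=\sum_{i\le n}\alpha_i,\qquad N=\min\{n:\varphi(n)\ge H/8\}.$$

**Lemma 4.** *Under (6), $N\le U^3\sqrt K$. Estimates on a track are never below their true values, and estimates on the 1-track are always exact. If the first $N$ episodes that touch a track start on it, then afterward its estimates at levels $j\le2D$ have error at most $\xi$.*

We call these $N$ episodes *training* the track.

The indices $i\le N$ with $\alpha_i<1/N$ contribute less than one to $\varphi(N)$. The other indices fall into at most $2\ell$ dyadic classes according to the value of $\alpha_i$. Hence, for some $\bar\alpha\in[1/(2N),1/2]$, the set

$$I=\{i\le N:\bar\alpha<\alpha_i\le2\bar\alpha\}$$

satisfies $\sum_{i\in I}\alpha_i\ge H/(20\ell)$. By monotonicity, $I$ is an interval. Split it into two halves, and let $n_\star$ be the last index of the first. Each half has at least $H/(100\bar\alpha\ell)$ elements. In particular,

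$$\frac H{100\bar\alpha\ell}\le n_\star\le N.\tag{7}$$

### 7.2 Too little or too much asymmetry

For $\Delta\in[K^{-1/2},U^3K^{-1/2}]$, define the threshold

$$c_\star=\frac{\bar\alpha}{216\,\Delta\ell}.$$

**Lemma 5 (good actions are abandoned).** *Assume (6). If $\bar\alpha\ge\Delta/10$ or $c_{n_\star}\le c_\star$, then some instance has expected regret at least $cKH^2\Delta/\ell$.*

**Lemma 6 (noisy actions are overplayed).** *Assume (6), and let $\Delta=\sqrt{U/K}$. If $\bar\alpha<\Delta/10$ and $c_{n_\star}>c_\star$, then some instance has expected regret at least $cSAH^3/(\Delta\ell^4)$.*

### 7.3 Proof of Theorem 2

Take $\Delta=\sqrt{U/K}$. One of Lemmas 5 and 6 applies, and

$$KH^2\Delta=\frac{SAH^3}\Delta=\sqrt{H^5SAK}.$$

This proves the theorem. ∎

For Remark 1, suppose that $c_n\equiv0$ and that (6) holds. Lemma 5 with $\Delta=U^3/\sqrt K$ gives expected regret at least $cH^2U^3\sqrt K/\ell$, contradicting (6).

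## 8 Discussion

Unequal learning rates let greedy Q-learning explore at the $\sqrt K$ rate. With annealed schedules the regret is $\sqrt{H^5SAK}$ up to logarithmic factors, and a data-dependent ratio reduces it to $\sqrt{H^4SAK}$.

Three questions remain. We do not know whether an adaptive choice of the two rates can remove the last factor $\sqrt H$. Our lower bound uses monotone schedules, state-dependent action sets, a large $K$ and a chosen sequence of initial states, and it would be useful to relax each of these. Finally, our results concern a single agent, and do not cover the multi-agent problems for which hysteretic Q-learning was proposed.

## Appendix A: Proofs of technical lemmas for the upper bounds

### A.1 Proof of Lemma 1

If $\varepsilon=H$, the claim is trivial. Otherwise put $\lambda=33L/\kappa$, so that $\varepsilon=3\lambda H^2$ and $\lambda H\le1$.

**Step 1: a deterministic barrier.** Write $P_h^\star f(s)$ for the mean of $f$ under $P_h(\cdot\mid s,\pi_h^\star(s))$. Set $W_{H+1}=0$, and define backward in $h$

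$$\mu_h(s)=r_h(s,\pi_h^\star(s))+P_h^\star W_{h+1}(s),\qquad\sigma_h^2=P_h^\star W_{h+1}^2-(P_h^\star W_{h+1})^2,$$

$$W_h=\big(\mu_h-\lambda(H+\sigma_h^2)\big)_+.$$

By induction, $0\le W_h\le\mu_h\le H-h+1$. Since $W_h\le1+P_h^\star W_{h+1}$, we have $W_h^2-(P_h^\star W_{h+1})^2\le2H$. Therefore

$$\sigma_h^2\le P_h^\star W_{h+1}^2-W_h^2+2H.$$

This telescopes along $\pi^\star$ and gives $\mathbb E^{\pi^\star}\sum_{t\ge h}\sigma_t^2(s_t)\le2H^2$ from any state at step $h$. Also,

$$V_h^\star-W_h\le P_h^\star(V_{h+1}^\star-W_{h+1})+\lambda(H+\sigma_h^2).$$

Iterating yields $V_h^\star-W_h\le3\lambda H^2=\varepsilon$. It remains to prove that $V_h^k\ge W_h$.

**Step 2: two concentration bounds.** Fix an entry $(h,s,\pi_h^\star(s))$, and abbreviate $\mu=\mu_h(s)$ and $\sigma^2=\sigma_h^2(s)$. The variables

$$x_i=W_{h+1}(s_i')-P_h^\star W_{h+1}(s)$$

are i.i.d. and centered, with variance $\sigma^2$ and $|x_i|\le H$. Put $M=\mathbb E(x_i)_+=\mathbb E(x_i)_-$, so that $\sigma^2\le2HM$. Define

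$$\kappa'=\frac\kappa{4(1+M)},\qquad Z_i=x_i+\kappa'\alpha_i(x_i)_+.$$

For fixed $t<n$, each of the following holds with probability at least $1-e^{-L}$:

$$\sum_{i=t+1}^nw_{n,i}Z_i\ge-\frac L\kappa(32H+16\sigma^2),\tag{8}$$

$$\sum_{i=1}^nw_{n,i}(x_i)_-\le2M+\frac{HL}\kappa.\tag{9}$$

To prove (8), let $\theta=\kappa/(32H+16\sigma^2)$ and $a_i=\theta w_{n,i}$. Then $a_i\le\theta\alpha_i\le1/(32H)$ and $|Z_i|\le2|x_i|$. The inequality $\sigma^2\le2HM$ gives $4\theta\sigma^2\le\kappa'M$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$\mathbb Ee^{-a_iZ_i}\le1-a_i\kappa'\alpha_iM+4a_i^2\sigma^2\le1-a_i\alpha_i(\kappa'M-4\theta\sigma^2)\le1.$$

Independence and Markov's inequality give (8).

To prove (9), note that $\kappa w_{n,i}(x_i)_-/H\in[0,1]$. Since $e^u\le1+2u$ on this interval,

$$\mathbb E\exp\Big(\frac\kappa H\sum_iw_{n,i}(x_i)_-\Big)\le\exp\Big(\frac{2\kappa M}H\Big),$$

and Markov's inequality applies again.

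By a union bound, (8) and (9) hold for all these entries and all $0\le t<n\le K$, except with probability $2SHK^2e^{-L}\le\delta/2$. We work on this event.

**Step 3: the barrier is never crossed.** We use backward induction on $h$. Suppose that $V_{h+1}^k\ge W_{h+1}$ for all $k$. The targets of our entry then satisfy $y_i-\mu\ge x_i$. Put

$$d_i=q_i-\mu,\qquad b=\lambda(H+\sigma^2)\le1+2M.$$

We prove $d_n\ge-b$ by induction on $n$, starting from $d_0\ge0$. Assume it holds at all earlier counts.

We first claim that

$$d_i<0\ \Longrightarrow\ c_{i+1}\ge\kappa'\alpha_{i+1}\qquad(i<n).\tag{10}$$

This is immediate under (2). For Algorithm 2, equation (3) gives $d_i\ge(1-\alpha_i)d_{i-1}+\alpha_i(y_i-\mu)$. Subtracting this from the recursion for $m_i$ yields

$$m_i-d_i\le(1-\alpha_i)(m_{i-1}-d_{i-1})+\alpha_i\big[(\psi_i)_+-(y_i-\mu)\big].$$

The bracket equals $\max\{-d_{i-1},\,\mu-y_i\}$, which is at most $b+(x_i)_-$. Since $m_0-d_0\le0$, iteration and (9) give

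$$m_i-d_i\le b+2M+HL/\kappa\le2+4M.$$

Thus $d_i<0$ implies $1+m_i\le4(1+M)$, which proves (10).

Now suppose that $d_n<0$, as otherwise there is nothing to prove. Let $t\ge1$ be the smallest index such that $d_t,\dots,d_n$ are all negative. Since $d_{t-1}\ge0$, we have $d_t\ge\alpha_tx_t\ge-H/\kappa$. For $t<i\le n$, we have $\psi_i=y_i-\mu-d_{i-1}\ge x_i$. Equations (3) and (10) then give

$$d_i\ge(1-\alpha_i)d_{i-1}+\alpha_iZ_i.$$

Iterating and applying (8),

$$d_n\ge-\frac H\kappa-\frac L\kappa(32H+16\sigma^2)\ge-b.$$

Hence $q_n\ge(\mu-b)_+=W_h(s)$ at every count. It follows that $V_h^k(s)\ge W_h(s)$ for all $k$. ∎

### A.2 Proof of Lemma 2

Fix an entry $(h,s,a)$, and write $q^\star=Q_h^\star(s,a)$. Let $x_i=r_h(s,a)+V_{h+1}^\star(s_i')-q^\star$. These variables are i.i.d., centered, and confined to an interval of length $H$.

For fixed $\nu\le K$, the coefficients $\sum_{n=i}^{\nu-1}w_{n,i}$ lie in $[0,2]$ by (4). Hoeffding's inequality and a union bound show that, except with probability $SAHKe^{-L}$,

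$$\sum_{n=0}^{\nu-1}\sum_{i=1}^nw_{n,i}x_i\le H\sqrt{2\nu L}\tag{11}$$

for all entries and all $\nu\le K$.

Assume (5) and (11). Let $\nu$ be the total number of visits to the entry, and $k_i$ the episode of its $i$-th visit. Put $f_i=(V_{h+1}^{k_i}-V_{h+1}^\star)(s_i')+\varepsilon\ge0$. By (3),

$$q_n-q^\star+\varepsilon=w_{n,0}(q_0-q^\star+\varepsilon)+\sum_{i=1}^nw_{n,i}\big(f_i+x_i+c_i(\psi_i)_+\big).$$

Since $q_0-q^\star+\varepsilon\le2H$, equations (4) and (11) imply

$$\sum_{n=0}^{\nu-1}(q_n-q^\star+\varepsilon)\le2n_0+\Big(1+\frac1H\Big)\sum_{i=1}^\nu f_i+H\sqrt{2\nu L}+2\Gamma.\tag{12}$$

Define

$$F_h=\sum_{k=1}^K\big[(V_h^k-V_h^\star)(s_h^k)+\varepsilon\big]\ge0,\qquad G_h=\sum_{k=1}^K\mathsf{gap}_h(s_h^k,a_h^k).$$

Because actions are greedy, the left side of (12), summed over $(s,a)$, equals $F_h+G_h$. By Cauchy–Schwarz,

$$F_h+G_h\le\Big(1+\frac1H\Big)F_{h+1}+E,\qquad E=2SA(n_0+\Gamma)+H\sqrt{2SAKL}.$$

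Multiply by $(1+1/H)^{h-1}$ and sum over $h$. Since $F_1\ge0$ and $F_{H+1}=K\varepsilon$, we obtain $\sum_hG_h\le3(K\varepsilon+HE)$.

Finally, let $Y_k\in[0,H^2]$ be the sum of the gaps in episode $k$. By (1), its conditional mean $\bar Y_k$ at the start of the episode is that episode's regret. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\big(\sum_k(\bar Y_k/2-Y_k)/H^2\big)$ is a supermartingale. Thus, except with probability $e^{-L}$,

$$\mathrm{Regret}(K)\le2\sum_hG_h+2H^2L.$$

The two failure probabilities sum to less than $\delta/2$. ∎

### A.3 Proof of Lemma 3

We have $\sum_{n\le K}(n+n_0)^{-1}\le\log(1+K/n_0)\le L$. The first claim follows because $(\psi_n)_+\le H$.

For Algorithm 2, put $u_n=\alpha_n(\psi_n)_+/(1+m_{n-1})$, so that $c_n(\psi_n)_+=\kappa u_n$. As $n_0\ge4H^2$, we have $u_n\le H/\kappa\le1$. The recursion for $m_n$ gives

$$1+m_n\ge(1-\alpha_n+u_n)(1+m_{n-1})\ge(1-\alpha_n)(1+u_n)(1+m_{n-1}).$$

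Take logarithms and sum. Using $m_n\le H$, $u_n\le2\log(1+u_n)$ and $-\log(1-\alpha_n)\le2\alpha_n$, we get

$$\sum_nu_n\le2\log(1+H)+4\sum_{n\le K}\alpha_n\le6(H+1)L.$$

Multiplying by $\kappa$ proves the second claim. ∎

## Appendix B: Proofs of technical lemmas for the lower bound

The update at the $n$-th visit is the map

$$\Phi_n(q,y)=q+\alpha_n(y-q)+(\beta_n-\alpha_n)(y-q)_+.$$

It is non-decreasing in both arguments, and it commutes with increasing affine changes of scale. This gives a *comparison property*: raising every target by an amount in $[0,\epsilon]$ raises every iterate by an amount in $[0,\epsilon]$.

The *$p$-coin process* is $u_i=\Phi_i(u_{i-1},X_i)$, where the $X_i$ are independent Bernoulli$(p)$ variables. In the instances below, unreachable parts of the MDP are defined arbitrarily.

### B.1 Proof of Lemma 4

Consider a deterministic path with rewards $r_1,\dots,r_H$, whose states after the first have one action. Let $e_h$ be the estimate at step $h$ minus $\sum_{t\ge h}r_t$.

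Initially, $e_1\ge\dots\ge e_{H+1}=0$. The TD error at step $h$ is $e_{h+1}-e_h\le0$, so an update moves $e_h$ toward $e_{h+1}$. The errors therefore remain ordered, nonnegative and non-increasing, whatever the order of updates. On the 1-track they are zero from the start.

Suppose the path has been traversed in full $n$ times and otherwise untouched. Let $B_n$ be a sum of independent Bernoulli$(\alpha_i)$ variables, $i\le n$. Then

$$e_h(n)=\sum_{t=h}^H(1-r_t)\,\mathbb P(B_n\le t-h).\tag{13}$$

Indeed, both sides agree at $n=0$ and obey $e_h(n)=(1-\alpha_n)e_h(n-1)+\alpha_ne_{h+1}(n-1)$.

To bound $N$, start every episode at a state with two actions. The good action gives reward 0 and enters the 1-track, for a total of $H-1$. The bad action follows a path with reward 1 in the first $k_0=\lceil H/2\rceil$ steps and 0 afterward.

Once the good action has been played, its estimate is at most $H-\alpha_1$. Suppose the bad action has been played $n<N$ times, with $n\le K$. Then $\varphi(n)\le\min\{H/8,K\alpha_1\}$. By (13), its estimate is below $H$ by at most

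$$H\,\mathbb P(B_n\ge k_0+1)\le H\frac{\varphi(n)^{k_0+1}}{k_0!}\le HK\alpha_1(e/4)^{H/2}<\alpha_1.$$

The bad action is thus played at least $\min\{N,K-1\}$ times, each at a cost of at least one. Since $K-1>U^3\sqrt K$, assumption (6) gives $N\le U^3\sqrt K$.

For a trained track and a level $j\le2D$, equation (13) and the Chernoff bound give error at most $H\,\mathbb P(B_N\le H/16)\le He^{-H/64}\le\xi$. ∎

### B.2 Proof of Lemma 5

**Step 1: a coin process that dips below its mean.** We find $p\le1/H$ and $\eta\in[\Delta/(120\ell),\,p/2]$ such that, for every $u_0\in[1,2]$, the $p$-coin process satisfies

$$\mathbb P\Big(\min_{i\le N}u_i\le p-\eta\Big)\ge1-\frac1K.\tag{14}$$

The second half of $I$ contains at least $20\ell$ disjoint blocks of length $T=\lceil2\ell/\bar\alpha\rceil\le3\ell/\bar\alpha$. Over each block, $\prod_i(1-\alpha_i)\le K^{-2}$.

The process stays in $[0,2]$ and satisfies $u_i\le(1-\alpha_i)u_{i-1}+\beta_iX_i$. Hence its value at the end of a block is at most

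$$2K^{-2}+(1+c_{n_\star})Y,\qquad Y=\sum_{i\in\text{block}}w_iX_i,$$

for deterministic weights with $0\le w_i\le2\bar\alpha$ and $1/2\le\sum_iw_i\le1$. We distinguish two cases.

- *Case $\bar\alpha\ge\Delta/10$.* Take $p=\Delta/(60\ell)$ and $\eta=p/2$. Then $pT\le1/2$, so $Y=0$ with probability at least $1/2$. On this event, the block ends below $p-\eta$.

- *Case $\bar\alpha<\Delta/10$ and $c_{n_\star}\le c_\star$.* Take $p=\Delta/c_\star=216\Delta^2\ell/\bar\alpha$ and $\eta=\Delta$. Since $\bar\alpha\ge1/(2N)$, we have $3\Delta\le p\le432\ell U^9/\sqrt K\le1/H$. Moreover, $\mathbb EY\le p$ and $\mathrm{Var}(Y)\ge p/(8T)\ge9\Delta^2$.

  By the Berry–Esseen theorem (Shevtsova, 2010), the distribution function of the standardized $Y$ differs from the standard normal one by at most
  $$\frac{\sum_iw_i^3\,\mathbb E|X_i-p|^3}{\mathrm{Var}(Y)^{3/2}}\le\frac{2\bar\alpha}{3\Delta}<\frac1{15}.$$
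  Thus $Y\le p-3\Delta$ with probability at least $1/20$. On this event, the block ends at a value at most $2K^{-2}+p-3\Delta+c_\star p\le p-\eta$.

These events are independent across blocks, and $(19/20)^{20\ell}\le1/K$. This proves (14).

**Step 2: the instance.** Use one decision state, denoted $z_j$ at level $j=D+1,\dots,2D$. Let $z_D$ be the 0-track at level $D$. There are two actions at $z_j$:

- The *safe* action gives reward $\theta_jJ_j$ and moves to $z_{j-1}$.
- The *risky* action gives reward 0. It enters the 1-track with probability $p$, and moves to $z_{j-1}$ otherwise.

Here the parameters are defined recursively by

$$v_D=0,\qquad J_j=j-1-v_{j-1},\qquad v_j=v_{j-1}+\theta_jJ_j,\qquad\theta_j\in[p-3\eta/4,\ p-\eta/4].$$

Inductively, $J_j\in[D,2D]$ and the rewards lie in $[0,1]$. The number $v_j$ is the value of always playing safe.

Normalize the estimates at $z_j$ by $q\mapsto(q-v_{j-1})/J_j$. Let $u^{(j)}$ be the $p$-coin process started at $1+1/J_j$ and driven by the outcomes of the risky action at $z_j$.

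Put $\zeta=H\xi$. For $\theta_j$ uniform in its interval, the probability that $|u_i^{(j)}-\theta_j|\le\zeta$ for some $i\le N$ is at most $4(N+1)\zeta/\eta\le1/K$. In increasing order of $j$, fix a value of $\theta_j$ for which this bound holds. Together with (14), this gives an event of probability at least $1-2D/K\ge1/2$ on which every $j$ has an index $i_j\le N$ with

$$u_i^{(j)}>\theta_j+\zeta\quad(i<i_j),\qquad u_{i_j}^{(j)}<\theta_j-\zeta.\tag{15}$$

For each $j$, add a *lane*: a state with one action and zero rewards that waits and then enters $z_j$ at level $j$. In total we use $D+3\le S$ states.

First train the 0-track. Then, for $j=D+1,\dots,2D$, start $2N$ episodes on lane $j$. Start all remaining episodes on lane $2D$. At least $K/2$ episodes remain at that point.

**Step 3: every risky action is abandoned.** Assume (15). We show by induction on $j$ that, after the $2N$ episodes on lane $j$, the greedy action at $z_j$ is always safe and

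$$v_j\le V(z_j)\le v_j+(j-D+1)\xi.$$

The displayed bound holds for $j=D$ by Lemma 4.

Assume it for $j-1$. The state $z_j$ is not visited before lane $j$ is used. The comparison property therefore gives the following facts about its normalized estimates.

- After $i$ plays, the risky estimate lies in $[u_i^{(j)},\,u_i^{(j)}+\zeta]$.
- The safe estimate is always at least $\theta_j$.
- After $N$ or more plays, the safe estimate is at most $\theta_j+\zeta$. Indeed, before normalization it exceeds $v_j$ by at most $(j-D)\xi+He^{-H/8}\le(j-D+1)\xi$.

By (15), the risky action is never played more than $i_j$ times, and the safe action is played at most $N$ times before the $i_j$-th risky play. After $2N$ episodes, the risky action has thus been played exactly $i_j$ times and the safe action at least $N$ times. This completes the induction.

In each remaining episode, the learner always plays safe. Always playing risky would gain an additional

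$$\sum_{j=D+1}^{2D}(1-p)^{2D-j}(p-\theta_j)J_j\ge\frac{D^2\eta}8.$$

The expected regret is therefore at least $KD^2\eta/32\ge cKH^2\Delta/\ell$. ∎

### B.3 Proof of Lemma 6

All coin processes in this proof start at $u_0=1$.

A *$(p,\theta)$-test* at level $j$ is a state whose actions all give reward 1. Its safe action enters the $\theta$-track. Each of its risky actions enters the 1-track with probability $p$, and the 0-track otherwise.

Normalize its estimates by $q\mapsto(q-1)/(j-1)$. If $j\le2D$ and the 0-track is trained, each risky estimate lies between its own $p$-coin process and that process plus $\xi$. The safe estimate is always at least $\theta$.

Set

$$t_0=\big\lceil(720\ell^2/c_\star)^2\big\rceil,\qquad g=\frac1{60\sqrt{t_0}}.$$

We have $1\ge c_\star\ge1/(432\ell U^{7/2})$. Consequently,

$$t_0\le U^{10}\le K^{1/3},\qquad 2\xi<g,\qquad\frac{c_\star}{86400\,\ell^2}\le g\le\frac{c_\star}{48}.\tag{16}$$

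**Step 1: the first $t_0$ visits.** For $0<\theta<p<1$, we claim that the $p$-coin process satisfies

$$\mathbb P\Big(\min_{i\le t_0}u_i<\theta-\xi\Big)\le\frac{U^3}{(p-\theta)\sqrt K}.\tag{17}$$

To see this, train the 0-track and send all later episodes through a lane to a $(p,\theta)$-test at level $D+1$ with one risky action. On the event in (17), the risky action is played at most $t_0$ times. At least $K/2$ episodes then cost $D(p-\theta)$ each, so (17) follows from (6).

Apply (17) with $p=1/t_0$ and $\theta=p/2$. Its right side is less than $1/4$, while the first $t_0$ coins are all zero with probability at least $1/4$. The all-zero sequence must therefore satisfy $e^{-\varphi(t_0)}\ge u_{t_0}\ge\theta-\xi\ge1/K$. By monotonicity of the rates,

$$\alpha_i\le\ell/t_0\qquad(i\ge t_0).\tag{18}$$

Next apply (17) with $p=1/2+5g$ and $\theta=1/2+4g$. Put $v=1/2+3g$. This process falls below $v$ during its first $t_0$ steps with probability at most $1/8$. By Pinsker's inequality, replacing its coins by fair coins changes that probability by at most $\sqrt{50t_0g^2}<1/8$. Hence the fair-coin process satisfies

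$$\mathbb P\Big(\min_{i\le t_0}u_i\ge v\Big)\ge\frac34.\tag{19}$$

**Step 2: survival until $n_\star$.** For fair coins, define

$$Z_i=(1+c_\star)(1-v)X_i-v(1-X_i).$$

Its range has length at most 2, and (16) gives $\mathbb EZ_i=\frac12\big(c_\star(1-v)-6g\big)\ge c_\star/8$. By Hoeffding's lemma, $\mathbb Ee^{-aZ_i}\le1$ for $0\le a\le c_\star/4$. Using (18), for fixed $t_0\le t<n$ we obtain

$$\mathbb P\Big(\sum_{i=t+1}^n\alpha_iZ_i\le-g\Big)\le\exp\Big(-\frac{c_\star t_0g}{4\ell}\Big)\le K^{-3}.\tag{20}$$

Suppose that $u_{t_0}\ge v$ and $u_n<v$ for some $t_0<n\le n_\star$. Let $t$ be the last index before $n$ with $u_t\ge v$. For $i\le n_\star$, annealing gives $c_i\ge c_\star$. Therefore

$$u_{t+1}\ge\Phi_{t+1}(v,X_{t+1})\ge v+\alpha_{t+1}Z_{t+1}.$$

Each later increment up to time $n$ starts below $v$ and is thus at least $\alpha_iZ_i$. It follows that $u_n\ge v+\sum_{i=t+1}^n\alpha_iZ_i$.

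Combining (19), (20) and a union bound over $(t,n)$,

$$\mathbb P\big(u_i\ge1/2+2g\text{ for all }i\le n_\star\big)\ge\frac34-\frac1K\ge\frac12.\tag{21}$$

Call a risky action *persistent* if its coin process satisfies the event in (21).

**Step 3: the instance.** Let $\theta=1/2+g$. Use the tracks with rewards $0,\theta,1$, one feeder state, and $S-4$ further states. At each level $j=D+1,\dots,2D$, each further state is a $(1/2,\theta)$-test with $A-1$ risky actions.

The feeder has one action and zero rewards. Choose its step-dependent transitions so that an episode starting there reaches exactly one of the $(S-4)D$ tests, uniformly at random. Train the 0-track and the $\theta$-track, and then start all episodes at the feeder.

Fix a test. Its number of visits is binomial with mean at least $K/(2SH)\ge8AN$. By Chebyshev's inequality, it receives at least $AN$ visits with probability at least $1/2$. This event is independent of the coins of its risky actions.

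Assume this event, and let $R$ be the number of persistent actions at the test. We claim that its risky actions are played at least $Rn_\star$ times in total. This is clear if every persistent action is played at least $n_\star$ times. Otherwise, some risky estimate stays at or above $1/2+2g$ throughout. After $N$ plays, the safe estimate is at most $\theta+\xi+e^{-H/8}<1/2+2g$. The safe action is then played at most $N$ times, leaving at least $(A-1)N\ge Rn_\star$ risky plays.

By (21), $\mathbb ER\ge(A-1)/2$. Each risky play has gap at least $gD$. Using (1), (7) and (16),

$$\mathbb E[\mathrm{Regret}(K)]\ge(S-4)D\cdot\frac{(A-1)n_\star}4\cdot gD\ge c\,SAH^2\cdot\frac H{\bar\alpha\ell}\cdot\frac{\bar\alpha}{\Delta\ell^3}=\frac{c\,SAH^3}{\Delta\ell^4}.$$

This proves the lemma. ∎

## References

- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
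- Cazé, R. D. and van der Meer, M. A. A. (2013). Adaptive properties of differential learning rates for positive and negative outcomes. *Biological Cybernetics*, 107.
- Dabney, W. et al. (2020). A distributional code for value in dopamine-based reinforcement learning. *Nature*, 577.
- Denrell, J. and March, J. G. (2001). Adaptation as information restriction: The hot stove effect. *Organization Science*, 12.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Even-Dar, E. and Mansour, Y. (2001). Convergence of optimistic and incremental Q-learning. *NeurIPS*.
- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*.
- Kostrikov, I., Nair, A., and Levine, S. (2022). Offline reinforcement learning with implicit Q-learning. *ICLR*.
- Lee, H. and Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.
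- Lefebvre, G., Lebreton, M., Meyniel, F., Bourgeois-Gironde, S., and Palminteri, S. (2017). Behavioural and neural characterization of optimistic reinforcement learning. *Nature Human Behaviour*, 1.
- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2020). Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. arXiv:2006.03041.
- Li, G., Shi, L., Chen, Y., Gu, Y., and Chi, Y. (2021). Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. *NeurIPS*.
- Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72.
- Matignon, L., Laurent, G. J., and Le Fort-Piat, N. (2007). Hysteretic Q-learning: An algorithm for decentralized reinforcement learning in cooperative multi-agent teams. *IROS*.
- Ménard, P., Domingues, O. D., Shang, X., and Valko, M. (2021). UCB momentum Q-learning: Correcting the bias without forgetting. *ICML*.
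- Mihatsch, O. and Neuneier, R. (2002). Risk-sensitive reinforcement learning. *Machine Learning*, 49.
- Pearce, J. M. and Hall, G. (1980). A model for Pavlovian learning: Variations in the effectiveness of conditioned but not of unconditioned stimuli. *Psychological Review*, 87.
- Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82.
- Singh, R., Chandak, S., Moulines, E., Borkar, V. S., and Bambos, N. (2026). Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.
- Szita, I. and Lőrincz, A. (2008). The many faces of optimism. arXiv:0810.3451.
- Tiapkin, D. et al. (2023). Model-free posterior sampling via learning rate randomization. *NeurIPS*.
- Wang, H., Xu, X., and Chi, Y. (2025). Provably efficient and agile randomized Q-learning. arXiv:2506.24005.
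- Watkins, C. J. C. H. and Dayan, P. (1992). Q-learning. *Machine Learning*, 8.
- Zhang, Z., Zhou, Y., and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. *COLT*.
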